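# Average Convergence Rate of Landscape-Invariant Evolutionary Algorithms: The Dimension of the Optimal Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and He proved that the average convergence rate of an elitist evolutionary algorithm with a landscape-invariant generator tends to zero if the optimal set is finite and mutation has a bounded continuous density. This paper admits every mutation distribution and infinite optimal sets. It assumes instead that the initial individuals have densities and that the error grows at least polynomially with the distance from the optimal set. First, suppose that the optimal set is bounded and has upper box dimension at most $s\le 1/2$. For a fixed population size and growth exponent, the upper limit of the rate is proven to be $O(\sqrt s\log^{3/2}(1/s))$ under any elitist selection. In particular, the rate tends to zero in dimension zero. Then the bound is shown to be sharp up to logarithmic factors, by an algorithm with two individuals and a problem-specific selection rule. Hence the zero limit can fail in arbitrarily small positive dimension. Finally, a (1+1) algorithm with a fixed mutation distribution and ordinary selection is shown to keep a positive rate on a constructed two-dimensional problem whose optimal set has measure zero.

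**Index Terms**—evolutionary algorithms, continuous optimization, convergence rate, box dimension, threshold growth, additive combinatorics

## I. INTRODUCTION

Can an evolutionary algorithm (EA) converge geometrically fast if it never changes its mutation distribution? Let $e_t$ be the expected approximation error after $t$ generations. The average convergence rate (ACR) of He and Lin [1] is

$$R_t=1-\left(\frac{e_t}{e_0}\right)^{1/t},\tag{1}$$

so the question is whether $R_t$ can stay away from zero.

Chen and He [2, Theorem 1] gave a negative answer when the optimal set is finite and the mutation vector has a bounded continuous density. This leaves out discrete and singular distributions, as well as distributions that place substantial mass at many scales. It also leaves open how large the optimal set may be for such distributions.

This paper allows any mutation distribution and finds the exact dimension threshold for the optimal set. Two other assumptions are used: the initial individuals have densities, and the error satisfies a polynomial growth condition. Neither appears in [2], and neither can be dropped once mutation is arbitrary. There are three results.

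1. Under these assumptions, let the optimal set be bounded with upper box dimension at most $s\in(0,1/2]$. For population size $N$ and growth exponent $a$, Theorem 1 gives
$$\limsup_{t\to\infty}R_t\le C(a+N^2)\sqrt s\,\log^{3/2}(1/s),\tag{2}$$
where $C$ is an absolute constant. Thus $R_t\to0$ whenever the dimension is zero.
2. For every such $s$, Theorem 2 gives an instance with $a=1$, $N=2$ and $\liminf R_t\ge c\sqrt s\log^{-5/2}(1/s)$, where $c>0$ is absolute. Its generator and selection rule are designed for the problem. So both the threshold zero and the exponent $1/2$ are best possible.
3. For every such $s$, Theorem 3 gives a continuous problem in the plane, with an optimal set of dimension at most $1+s$, on which a landscape-invariant (1+1) EA has $\inf_tR_t>0$.

The proof of (2) cannot rest on a vanishing probability of moving, because individuals other than the best may move in every generation. It bounds instead the number of starting points from which selection can steer an individual to the optimal set.

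Section II reviews earlier work, and Section III fixes the setting. Section IV proves the upper bound. Section V presents the two constructions, and Section VI lists what remains open.

## II. RELATED WORK

Chen and He [2] is the closest work. Besides the zero limit above, they proved that the ACR is positive if the error shrinks by a fixed factor with probability bounded away from zero. They introduced this condition for adaptive generators. In Theorem 3 an invariant generator satisfies it.

Tarłowski [3] developed a general theory of the asymptotic convergence rate and showed that certain algorithms cannot converge linearly on any nontrivial continuous problem. As in [2], the obstruction is a success probability that vanishes near the optimum.

Dietzfelbinger, Rowe, Wegener and Woelfel [4] allowed an arbitrary fixed step distribution. For a token moving monotonically towards one end of an interval of length $n$, they proved that the optimal expected hitting time is $\Theta(\log^2n)$. Section V borrows from blind search the idea of spreading probability evenly over scales.

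Gravner and Griffeath [5] studied threshold growth, in which a point joins a set once enough of its neighbourhood lies in the set. They found the limiting shape for a fixed neighbourhood. Proposition 1 below is a volume bound that is uniform over all weighted neighbourhoods.

Sanders [6] and Shkredov and Yekhanin [7] proved that the popular differences of a finite set are spanned by few elements. Lemma 1 is a variant of their result that works modulo a progression and controls the coefficients of long sums. Its proof uses an entropy inequality of Kaimanovich–Vershik type [8], the classical extraction of a Bernoulli part from a distribution, and the Sauer–Shelah lemma [9]. Lemma 2 uses Ruzsa's covering argument [10]. The squared-distance estimate in Lemma 4 is of the kind used for evolution strategies on the sphere function [11].

## III. DEFINITIONS AND ASSUMPTIONS

### A. Definitions

Consider the problem

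$$\min f(x),\qquad x\in\mathcal D\subset\mathbb R^d,\tag{3}$$

where $\mathcal D$ is closed, $f$ is continuous and the set $X^*$ of optimal solutions is nonempty. Put $e(x)=f(x)-\min f$. The error $e(X)$ of a population is the least error of its individuals, and $e_t=\mathbb E[e(X_t)]$. We assume $0<e_0<\infty$, so that (1) is defined. Distances are taken in the maximum norm, and $\log$ has base 2.

**Algorithm 1** An elitist EA with a landscape-invariant generator

1. Draw a population $X_0\in\mathcal D^N$.
2. For $t=0,1,\dots$:
   - set $Y_t=X_t+Z_t$;
   - form $X_{t+1}$ from $N$ individuals of $(X_t\cup Y_t)\cap\mathcal D$, including a best one.

Here $Z_t=(z_{t,1},\dots,z_{t,N})$ is independent of the past and has a fixed law. This law is any Borel probability measure on $(\mathbb R^d)^N$, so the components may be dependent. Selection may use $f$, the whole history and additional randomness. An individual may be selected more than once, which allows an archive as in [2]. The case $N=1$ is the (1+1) EA.

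*Definition 1:* For a bounded set $X^*$, let $M(\varepsilon)$ be the least number of closed cubes of side $\varepsilon$ that cover it. Its *upper box dimension* is
$$\dim X^*=\limsup_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}.$$

*Definition 2:* The problem has *growth exponent* $a>0$ if, for some $c_0>0$,

$$e(x)\ge c_0\min\{1,\operatorname{dist}(x,X^*)\}^a\qquad(x\in\mathcal D).\tag{4}$$

The sphere and Rastrigin functions satisfy (4) with $a=2$.

### B. Discussion of the Assumptions

Some condition on initialization is necessary. If a (1+1) EA starts at a fixed point $x_0$ and mutation has an atom at $x^*-x_0$ with $x^*\in X^*$, then $e_t$ decays geometrically.

Some growth condition is also necessary. Take $f(x)=\exp(-1/x)$ on $[0,1]$, with $f(0)=0$. Let mutation be uniform on $\{\alpha,\alpha-1\}$, where $\alpha=(\sqrt5-1)/2$. One individual accepts every feasible child, and a second serves as an archive. The first performs a golden-ratio rotation, so after $i$ moves it has visited an interval $[0,O(1/i)]$. It moves with probability at least $1/2$ per generation, and $e_t$ again decays geometrically.

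## IV. GENERAL ANALYSES

### A. Progressions and Overlaps

This subsection and the next work in $\mathbb Z^d$. For a finite list $\Lambda$ of vectors, with repetitions allowed, define
$$P(\Lambda,r)=\Big\{\sum_{g\in\Lambda}c_gg:\ c_g\in\mathbb Z,\ |c_g|\le r\Big\}.$$
Then $|P(\Lambda,r)|\le(2r+1)^{|\Lambda|}$. A union of lists means their concatenation. For a finite nonempty set $U$, define the *overlap*
$$\omega_U(z)=|U\cap(U-z)|/|U|.$$

Write $H$ for entropy, $I$ for mutual information and $H_2$ for the binary entropy function. The Sauer–Shelah lemma [9] states that a family $F\subset\{0,1\}^l$ with $|F|>\sum_{i\le j}\binom li$ realizes all patterns on some $j+1$ coordinates. We also use $\sum_{i\le l/3}\binom li\le2^{H_2(1/3)l}<2^{0.92l}$.

The first lemma says that vectors with large overlap add few generators to a progression.

*Lemma 1:* Let $h\ge1$, $0<\delta\le1$, and let $r\ge1$ be an integer. Let $U$ be a nonempty set covered by at most $2^h$ translates of $P(\Lambda,r)$. Let $B$ be a list of $L$ vectors $b$ with $\omega_U(b)\ge\delta$. Then $B$ has a sublist $\Lambda'$ with $|\Lambda'|\le650h/\delta$ and

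$$P(B,1)\subset P\big(\Lambda\cup\Lambda',\,104(1+L/h)^2r/\delta\big).\tag{5}$$

*Proof:* Put $m=\lceil25/\delta\rceil\le26/\delta$. Let $\Theta$ be the sum of $m$ independent uniform points of $U$.

*Step 1.* We show that if $\omega_U(b)\ge\delta$ and $\xi$ is an independent fair bit, then

$$I(\xi;\Theta+\xi b)\le1/25.\tag{6}$$

This is trivial for $b=0$. Otherwise the pairs $\{u,u+b\}\subset U$ are the edges of disjoint paths. Taking alternate edges gives disjoint pairs that cover a fraction $\delta'\ge\delta$ of $U$.

For each summand of $\Theta$, reveal its pair if it has one, and reveal its value otherwise. This information is independent of $\xi$, so conditioning on it cannot decrease the mutual information. If $j$ summands are paired, then $\Theta+\xi b$ is a known vector plus $\Sigma b$, where $\Sigma$ is a sum of $j+1$ fair bits, one of which is $\xi$. Since $H_2(x)\ge4x(1-x)$,
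$$I(\xi;\Sigma)=\mathbb E\Big[1-H_2\Big(\frac{\Sigma}{j+1}\Big)\Big]\le\mathbb E\Big[\Big(\frac{2\Sigma}{j+1}-1\Big)^2\Big]=\frac1{j+1}.$$
The number $j$ is binomial with parameters $m$ and $\delta'$. Hence $\mathbb E[1/(j+1)]\le1/((m+1)\delta')\le1/25$, which proves (6).

*Step 2.* We show that any sublist $(b_1,\dots,b_l)$ with $l>25mh$ splits into lists $B'$ and $B''$ with $|B'|>l/3$ and

$$P(B',1)\subset P(B'',1)+P(\Lambda,2mr).\tag{7}$$

Let $\xi$ now be uniform on $\{0,1\}^l$, and put $V=\Theta+\sum_i\xi_ib_i$. The chain rule, the independence of the bits and (6) give
$$I(\xi;V)\le\sum_iI\big(\xi_i;V\mid(\xi_j)_{j\ne i}\big)=\sum_iI(\xi_i;\Theta+\xi_ib_i)\le l/25.$$

Assign each point of $U$ to one covering translate, and let $\tau$ record the translates of the $m$ summands. Then $H(\tau)\le mh$, so
$$H(\xi\mid V,\tau)\ge l-l/25-mh>0.92\,l.$$
Thus some value of $(V,\tau)$ is compatible with a family $F$ of more than $2^{0.92l}$ values of $\xi$.

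Given $\tau$, the vector $\Theta$ lies in a fixed translate of $P(\Lambda,mr)$. Therefore
$$\sum_i(\xi_i-\xi_i')b_i\in P(\Lambda,2mr)\qquad(\xi,\xi'\in F).$$
By the Sauer–Shelah lemma, $F$ realizes all patterns on more than $l/3$ coordinates. Let these coordinates form $B'$. On them, $\xi-\xi'$ can be any vector with entries in $\{0,\pm1\}$. This proves (7).

*Step 3.* For every integer $c\ge1$, (7) implies
$$P(B'\cup B'',c)\subset P(B'',2c)+P(\Lambda,2mrc).$$
Starting from $B$, replace the current list by $B''$ until its length is at most $25mh\le650h/\delta$. Call the result $\Lambda'$. If this takes $j$ replacements, then
$$P(B,1)\subset P(\Lambda',2^j)+P(\Lambda,2mr(2^j-1)).$$
If $j\ge1$, then $(2/3)^{j-1}L\ge h$. As $2<(3/2)^2$, we have $2^j\le2(1+L/h)^2$ in every case. This gives (5). ∎

The second lemma finds either a small set that is hard to enter or a set to which Lemma 1 applies.

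*Lemma 2:* Let $h\ge1$ and $1\le|S|\le2^h$. Let $r,J\ge1$ be integers and let $|\Lambda|\le Jh$. Let $\nu$ be a finite measure on $\mathbb Z^d$, and let $q>0$. At least one of the following holds.

1. There is a set $W\supset S+P(\Lambda,r)$ with $|W|\le2^{h+1}|P(\Lambda,2Jr)|$ such that $\nu(W-y)<q$ for all $y\notin W$.
2. There is a nonempty set $U$, covered by at most $2^{4h}$ translates of $P(\Lambda,6Jr)$, such that $\sum_z\nu(z)\omega_U(z)\ge q/2$.

*Proof:* The set $P(\Lambda,2Jr)$ is covered by $2^{|\Lambda|}\le2^{Jh}$ translates of $P(\Lambda,Jr)$. Hence some $j\in\{J,\dots,2J-1\}$ satisfies
$$|P(\Lambda,(j+1)r)|\le2^h|P(\Lambda,jr)|.$$
Put $Q=P(\Lambda,jr)$ and $W_0=S+P(\Lambda,r)$. Then

$$|Q|\le|W_0+Q|\le2^h|P(\Lambda,(j+1)r)|\le2^{2h}|Q|.\tag{8}$$

Start with $W=W_0$. While $|W+Q|\le2|W_0+Q|$ and some $y\notin W$ has $\nu(W-y)\ge q$, add one such $y$ to $W$. The procedure stops, because $|W|\le|W+Q|$. If it stops with $|W+Q|\le2|W_0+Q|$, then the first alternative holds.

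Otherwise $U=W+Q$ satisfies $2|W_0+Q|<|U|\le3|W_0+Q|$. Each $u\in U\setminus(W_0+Q)$ lies in $y+Q$ for an added point $y$. Then $U-u\supset W-y$, so $\nu(U-u)\ge q$. It follows that
$$\sum_z\nu(z)\omega_U(z)=\frac1{|U|}\sum_{u\in U}\nu(U-u)\ge q/2.$$

Choose a maximal set of points of $W$ whose translates of $Q$ are disjoint. By (8), it has at most $|U|/|Q|\le3\cdot2^{2h}\le2^{4h}$ points. By maximality, the translates of $Q-Q+Q\subset P(\Lambda,6Jr)$ at these points cover $U$. ∎

### B. Analysis of Threshold Growth

Let $\mu$ be a probability measure on $\mathbb Z^d$, and let $k\ge2$ be an integer. Starting from a set $S_0$, define

$$S_{j+1}=S_j\cup\{u:\ \mu(S_j-u)\ge1/k\}.\tag{9}$$

Counting gives only $|S_t|\le(k+1)^t|S_0|$. The next bound is polynomial in $t$ and does not depend on $\mu$ or $d$.

*Proposition 1:* There is an absolute constant $C_0$ such that, for $t\ge1$, $h\ge1$ and $1\le|S_0|\le2^h$,

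$$\log|S_t|\le C_0\,h\,k^2(\log k)^2\log(k+t/h).\tag{10}$$

*Proof:* Set
$$q=\frac1{4k},\qquad L=8kt,\qquad\kappa=\frac8q\log\frac{16}q,$$
$$J=\lceil2600\kappa\rceil,\qquad\Gamma=\lceil1+624\kappa J(1+L/h)^2\rceil.$$
Let $\zeta_1,\zeta_2,\dots$ be independent samples from $\mu$. From them we build a small random set $W$ that contains each point of $S_t$ with probability at least $1/2$.

*Step 1: construction of $W$.* We produce disjoint sets $A_1,A_2,\dots$ of positive $\mu$-measure. The list $B_i$ consists of the values of the first $L$ samples that fall in $A_i$. The times of these samples are not recorded. After $i$ rounds we maintain $\Lambda$ and $r$ with

$$\sum_{j\le i}P(B_j,1)\subset P(\Lambda,r),\qquad r=\Gamma^i,\qquad|\Lambda|\le Jh\sum_{j\le i}\mu(A_j).\tag{11}$$

Initially $i=0$, $\Lambda$ is empty and $r=1$. All choices below are made by fixed deterministic rules.

Apply Lemma 2 to $S_0$, with $\nu$ the restriction of $\mu$ to the complement of $A_1\cup\dots\cup A_i$. If the first alternative holds, stop and output $W$.

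Otherwise we obtain $U$. Let $\Delta$ be the set of powers of two in $(q/8,1]$, so that $|\Delta|\le\log(16/q)$. Pointwise,
$$\omega_U\le q/4+\sum_{\delta\in\Delta}2\delta\,\mathbf 1\{\omega_U\ge\delta\}.$$
Integrating against $\nu$ shows that some $\delta\in\Delta$ has $\delta\,\nu\{\omega_U\ge\delta\}\ge1/\kappa$. Define
$$A_{i+1}=\{\omega_U\ge\delta\}\setminus(A_1\cup\dots\cup A_i).$$
Then

$$1\le1/\delta\le\kappa\,\mu(A_{i+1})\le\kappa.\tag{12}$$

Apply Lemma 1 to $B_{i+1}$, with $4h$ and $6Jr$ in place of $h$ and $r$. It adds at most $2600h/\delta\le Jh\,\mu(A_{i+1})$ generators. By (5) and (12), multiplying $r$ by $\Gamma$ restores (11).

By (12) there are at most $\kappa$ rounds. The output therefore always satisfies

$$\log|W|\le h+1+Jh\log(4J\Gamma^\kappa+1)=O\big(h\kappa^2\log(k+t/h)\big).\tag{13}$$

*Step 2: a steered walk.* Fix $x\in S_t$. The *rank* of a point is the least $j$ for which it lies in $S_j$, or $\infty$ if there is none. Start a walk at $x$, and offer it the steps $\zeta_1,\dots,\zeta_L$ in turn. It accepts a step exactly when the step lowers its rank.

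Outside $S_0$, each step is accepted with conditional probability at least $1/k$, and $t$ acceptances suffice to reach $S_0$. Let $\mathcal F$ be the event that the walk does not reach $S_0$. An exponential moment bound gives

$$\Pr(\mathcal F)\le\Pr\big(\operatorname{Bin}(L,1/k)<t\big)\le\exp\big(t-8t(1-\mathrm e^{-1})\big)\le\mathrm e^{-4t}.\tag{14}$$

*Step 3: conditioning on the lists.* Fix a possible complete outcome $B_1,\dots,B_i$ of Step 1. It determines $A_1,\dots,A_i$, $\nu$ and $W$. Give a sample the *mark* $j$ if it falls in $A_j$. Otherwise call it *residual*, and let its mark be its value.

For these fixed sets, the outcome occurs exactly when the first $L$ samples in each $A_j$ have the values $B_j$. This event is independent of the sequence of marks. So, conditionally on it, the marks are still independent with their original law. The marks up to any time at most $L$, together with the lists, determine the walk up to that time.

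Suppose $x\notin W$. Let $y$ be $x$ plus the residual steps accepted so far. By (11), the position of the walk lies in $y+P(\Lambda,r)$. Since $W\supset S_0+P(\Lambda,r)$, the walk cannot be in $S_0$ while $y\notin W$. At each step, $y$ enters $W$ with conditional probability at most $\nu(W-y)<q$. Averaging over the outcomes gives
$$\Pr(\mathcal F)\ge(1-q)^L\Pr(x\notin W)\ge\mathrm e^{-3t}\Pr(x\notin W).$$

Together with (14), this shows $\Pr(x\notin W)\le\mathrm e^{-t}<1/2$. Summing over $x$ gives $|S_t|\le2\,\mathbb E|W|$. Now (10) follows from (13) and $\kappa=O(k\log k)$. ∎

### C. Analysis of Landscape-invariant Generators

Proposition 1 yields a finite-time bound in the search space, which needs no growth condition.

*Lemma 3:* Suppose that $X^*$ is bounded and each initial individual has a Lebesgue density. There is a constant $C_1$, depending only on the initial law, with the following property. Let $t,n\ge1$ and $k\ge2N^2$ be integers, and let $h$ satisfy

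$$h\ge\log M(2^{-n})+d\log(2t+6),\tag{15}$$

$$C_0hk^2(\log k)^2\log(k+t/h)\le dn-C_1.\tag{16}$$

Then, with probability at least $\frac12(1-N^2/k)^t$, every individual of $X_t$ is at distance more than $2^{-n}$ from $X^*$.

*Proof:* By absolute continuity, choose $C_1$ so that any Borel set of volume at most $2^{-C_1}$ contains an initial individual with probability at most $1/2$.

Put $\varepsilon=2^{-n}$. Let $\mu$ be the average of the laws of $\lfloor z_{0,i}/\varepsilon\rfloor$ for $i=1,\dots,N$, where rounding is coordinatewise. Apply (9) to
$$S_0=\{u\in\mathbb Z^d:\ \operatorname{dist}(\varepsilon u,X^*)\le(t+2)\varepsilon\}.$$
We have $|S_0|\le M(\varepsilon)(2t+6)^d\le2^h$. By (10) and (16), $\varepsilon^d|S_t|\le2^{-C_1}$.

Call $x$ *safe at time $j$* if $\|x-\varepsilon u\|_\infty\le(j+1)\varepsilon$ for some $u\in\mathbb Z^d\setminus S_{t-j}$. A point that is not safe at time 0 has $\lfloor x/\varepsilon\rfloor\in S_t$. So all initial individuals are safe with probability at least $1/2$.

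Suppose that $x$ is safe at time $j<t$, with witness $u$. Then $x$ is also safe at time $j+1$. Its child $x+z$ is safe at time $j+1$ unless $u+\lfloor z/\varepsilon\rfloor\in S_{t-j-1}$. By (9), this exception has probability at most $N\mu(S_{t-j-1}-u)<N/k$.

A union bound shows that a safe population stays safe with conditional probability at least $1-N^2/k$, whatever selection does. Finally, a point that is safe at time $t$ is at distance more than $\varepsilon$ from $X^*$. ∎

The main theorem follows by balancing $n$ against $t/k$.

*Theorem 1:* Let Algorithm 1 run on Problem (3), with any mutation law and any elitist selection. Assume that

1. $X^*$ is bounded and $\dim X^*\le s$, where $0<s\le1/2$;
2. the problem has growth exponent $a$;
3. each initial individual has a Lebesgue density.

Then, for an absolute constant $C$,
$$\limsup_{t\to\infty}R_t\le C(a+N^2)\sqrt s\,\log^{3/2}(1/s).$$
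In particular, if $\dim X^*=0$, then $\lim_{t\to\infty}R_t=0$.

*Proof:* Whenever Lemma 3 applies, (4) gives
$$e_t\ge\tfrac12c_02^{-an}(1-N^2/k)^t.$$
Since $R_t\le t^{-1}\ln(e_0/e_t)$, the choice $n=\lceil t/k\rceil$ then gives

$$R_t\le\frac{a+2N^2}{k}+O(1/t).\tag{17}$$

Put $\lambda=\log(1/s)\ge1$ and $k=\lfloor c_1s^{-1/2}\lambda^{-3/2}\rfloor$, where $c_1\in(0,1]$ is an absolute constant with $8C_0c_1^2\le1$. If $k<2N^2$, the claimed bound exceeds 1 for $C\ge2/c_1$, and there is nothing to prove.

Otherwise take $n=\lceil t/k\rceil$ and $h=2sn$. Condition 1 gives (15) for large $t$. Moreover $k\le1/s$ and $k+t/h\le k/s\le s^{-2}$. The left side of (16) is therefore at most
$$C_0\cdot2sn\cdot\frac{c_1^2}{s\lambda^3}\cdot\lambda^2\cdot2\lambda\le n/2.$$
So (16) also holds for large $t$, and (17) proves the bound.

If $\dim X^*=0$, let $s\to0$, and note that $R_t\ge0$ by elitism. ∎

For optimal sets of dimension zero, Theorem 1 shows that no choice of selection can make up for a fixed generator. A stronger bound on the covering numbers gives an explicit decay.

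*Corollary 1:* Assume conditions 2 and 3 of Theorem 1. If $X^*$ is bounded and $\log M(2^{-n})=O(n^\gamma)$ with $0<\gamma<1$, then
$$R_t=O\Big(\big(t^{\gamma-1}\log^3t\big)^{1/(3-\gamma)}\Big).$$

*Proof:* Take $k=\lfloor c_2(t^{1-\gamma}/\log^3t)^{1/(3-\gamma)}\rfloor$ and $n=\lceil t/k\rceil$. For large $t$, (15) holds with $h=O(n^\gamma)$. Also $k^2\log^3t\le c_2^{3-\gamma}n^{1-\gamma}$, so (16) holds if $c_2>0$ is small enough. Apply (17). ∎

## V. CASE STUDIES

### A. A Fractal Set and a Fixed Mutation

Both case studies use the same set and the same mutation. Fix an integer $k\ge2^{11}$ and put
$$w=k^3,\qquad\ell=\lceil6\log k\rceil,\qquad p=\frac1{40k\ell^2}.$$

For $m\ge w$, let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\mathbb Z^m$. Define a random vector $\zeta\in\mathbb Z^m$ by choosing one of two types with equal probability.

- **Dense:** $\zeta=2^\sigma v$, where $\sigma$ is uniform on $\{0,\dots,k-1\}$ and $v$ is a sum of $w$ uniform elements of $\{\pm\mathbf e_i\}$.
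- **Single:** $\zeta=2^\sigma v$, where $\sigma$ is uniform on $\{0,\dots,\ell-1\}$ and $v$ is one uniform element of $\{\pm\mathbf e_i\}$.

All these choices are independent.

A *$\theta$-strategy* repeatedly names an event of probability at least $\theta$, receives an arbitrary outcome in that event, and adds the corresponding step to its position. Its guarantees must hold for all outcomes it may receive.

*Lemma 4:* From any point of $\{0,\dots,2^k-1\}^m$, a $1/(40k\ell)$-strategy with steps $\zeta$ reaches, within $600km$ steps, a sum of at most $5m/k$ vectors of the form $\pm2^\sigma\mathbf e_i$ with $\sigma\ge0$.

*Proof:* Write the position as $u$ plus a discarded part, which is initially zero. To *discard* coordinate $i$ is to move $u_i\mathbf e_i$ into that part. This is bookkeeping and uses no step. Put $\rho^2=\|u\|_2^2/m$, so that initially $\rho<2^k$.

*Phase 1* lasts while $\rho\ge100\sqrt w$. If some $u_i^2>w\rho^2$, discard that coordinate. This multiplies $\rho^2$ by at most $1-w/m$.

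Otherwise consider the vector $v$ of the dense type. The variable $\langle u,v\rangle$ is symmetric, and
$$\mathbb E\langle u,v\rangle^2=w\rho^2,\qquad\mathbb E\langle u,v\rangle^4\le4w^2\rho^4,\qquad\mathbb E\|v\|_2^2=w.$$
By the Paley–Zygmund and Markov inequalities, with probability at least $9/128-1/50>1/20$,

$$\langle u,v\rangle\le-\rho\sqrt w/2\quad\text{and}\quad\|v\|_2^2\le50w.\tag{18}$$

Choose $\sigma\in\{0,\dots,k-1\}$ with $\rho/(200\sqrt w)<2^\sigma\le\rho/(100\sqrt w)$. Name the event that the step is dense, has this $\sigma$ and satisfies (18). Its probability is at least $1/(40k)$. On it,
$$\|u+2^\sigma v\|_2^2-\|u\|_2^2\le-2^\sigma\rho\sqrt w+50\cdot4^\sigma w\le-\rho^2/400.$$
So the step multiplies $\rho^2$ by at most $1-1/(400m)$.

Since $\ln4^k<1.39k$, Phase 1 has at most $1+556km$ steps and at most $1+1.39km/w$ discards. Before each step every $|u_i|$ is at most $2^k\sqrt w$, and a step changes it by at most $2^kw$. Hence $|u_i|<2^{2k}$ throughout.

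*Phase 2* begins by discarding all coordinates with $|u_i|>100w$. There are at most $m/w$ of them. The total number of discards is then at most $2km/w$. Each is a sum of at most $2k$ vectors of the required form, so together they contribute at most $4m/k$ vectors.

Now every $|u_i|<2^\ell$. Binary expansion writes $u$ as a sum of at most $m\ell$ distinct vectors $\pm2^\sigma\mathbf e_i$ with $\sigma<\ell$. While more than $m/k$ of them remain, name the event that a single step cancels one. Its probability is at least $\frac12(m/k)/(2m\ell)=1/(4k\ell)$.

At most $5m/k$ vectors remain in all, and the number of steps is at most $1+556km+m\ell\le600km$. ∎

Next we place copies of this construction in the binary digits of a real number. Let $b_0=\lceil\log w\rceil$, $n_b=k2^b$ and $\varepsilon_b=2^{-n_b/2}$. For $b\ge b_0$, a *term of block $b$* is a number $\pm2^{-i}$ with $n_b<i\le n_{b+1}$. Let $E_b$ be the set of sums of at most $6\cdot2^b/k$ terms of block $b$, with repetitions allowed. Define

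$$K=2^{-n_{b_0}}\mathbb Z+\sum_{b\ge b_0}E_b.\tag{19}$$

The series converges uniformly. So $K$ is closed and 1-periodic, and it contains $2^{-n_{b_0}}\mathbb Z$.

For $u\in\mathbb Z^{2^b}$, put $\pi_b(u)=\sum_iu_i2^{-n_b-ki}$. Choose a residue class modulo $\ell$ uniformly at random. For each $b\ge b_0$ in this class, draw an independent copy $\zeta^{(b)}$ of $\zeta$ with $m=2^b$. Set

$$z=\sum_b\pi_b(\zeta^{(b)}).\tag{20}$$

Each block contributes at most $w$ of its terms, so this series converges.

*Lemma 5:* The set $K$ and the variable $z$ have the following properties.

1. $\dim(K\cap[0,1])\le24k^{-2}\log k$.
2. For each $j\ge b_0$, there is a 1-periodic Borel function $\varphi_j:\mathbb R\to\{0,\dots,600n_j\}$ that vanishes exactly where $\operatorname{dist}(x,K)\le\varepsilon_j$. At every other point,
$$\Pr\big(\varphi_j(x+z)<\varphi_j(x)\big)\ge p.\tag{21}$$

*Proof:* With $m=2^b$, block $b$ has $2km$ terms. Counting multisets gives
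$$|E_b|\le\big(\mathrm e(1+k^2/3)\big)^{6m/k}\le k^{12m/k}.$$
The blocks $b\ge j$ contribute at most
$$\eta_j=\sum_{b\ge j}(6\cdot2^b/k)2^{-n_b}=2^{-(1-o(1))n_j}$$
in absolute value. For $2\eta_j\le\varepsilon<2\eta_{j-1}$, it follows that $\log M(\varepsilon)\le12n_jk^{-2}\log k+O(1)$, while $\log(1/\varepsilon)\ge(\frac12-o(1))n_j$. This proves the first claim.

For the second, we give a $p$-strategy with steps $z$ that brings any real number within $\varepsilon_j$ of $K$. It treats the blocks in the order $j-1,j-2,\dots,b_0$. Before block $b$ is treated, the position has the form
$$x'+y_{b+1}+\dots+y_{j-1}+\eta,$$
where $x'\in2^{-n_{b+1}}\mathbb Z$ and each $y_i$ is a sum of terms of block $i$. Initially $|\eta|<2^{-n_j}$.

Write $x'=x''+\pi_b(u)$ with $x''\in2^{-n_b}\mathbb Z$ and $u\in\{0,\dots,2^k-1\}^{2^b}$. Run the strategy of Lemma 4 on $u$, and require also that the chosen class contains $b$. Each named event then has probability at least $p$. The contributions of the other blocks are recorded as follows:

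- those of blocks below $b$ go into $x''$;
- that of a block $i$ with $b<i<j$ goes into $y_i$;
- those of blocks $i\ge j$ go into $\eta$.

Each number $\pi_b(\pm2^\sigma\mathbf e_i)$ is a term of block $b$ or a multiple of $2^{-n_b}$. So the form above is restored, with $y_b$ a sum of at most $5\cdot2^b/k$ terms.

Later, $y_b$ changes only while the blocks $b-\ell,b-2\ell,\dots$ are treated. The number of terms it gains is at most
$$w\cdot600k\cdot2^{b-\ell+1}\le1200\cdot2^b/k^2\le2^b/k.$$
Thus $y_b\in E_b$ at the end.

There are at most $600n_j$ steps in all, and each changes $\eta$ by at most $w2^{-n_j}$. As $n_j\ge kw$, the final distance from $K$ is at most $(1+600n_jw)2^{-n_j}\le\varepsilon_j$.

Finally, put
$$F_0=\{x:\operatorname{dist}(x,K)\le\varepsilon_j\},\qquad F_{i+1}=F_i\cup\{x:\Pr(x+z\in F_i)\ge p\}.$$
These sets are Borel and 1-periodic. By induction, a point from which a $p$-strategy surely reaches $F_0$ within $i$ steps lies in $F_i$. Hence $F_{600n_j}=\mathbb R$, and $\varphi_j(x)=\min\{i:x\in F_i\}$ has the required properties. ∎

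To work in $[0,1]$, we use the mutation $\tilde z=z-\lfloor z\rfloor-\iota$, where $\iota$ is an independent fair bit. Then $\tilde z\equiv z\pmod1$. Given $z$ and $x\in[0,1]$, the child $x+\tilde z$ is feasible with probability at least $1/2$.

For $0<s\le1/2$, let $k$ from now on be the least integer $k\ge2^{11}$ with $24k^{-2}\log k\le s$. Then $k=O(\sqrt{\log(1/s)/s})$, and so

$$\dim(K\cap[0,1])\le s,\qquad p=\Omega\big(\sqrt s\,\log^{-5/2}(1/s)\big).\tag{22}$$

### B. 1-D Distance Function

Consider $f(x)=\operatorname{dist}(x,K)$ on $[0,1]$. Since $0,1\in K$, this is the distance to $X^*=K\cap[0,1]$, and (4) holds with $a=1$.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For every $s\in(0,1/2]$, the problem above has $\dim X^*\le s$, and some instance of Algorithm 1 with $N=2$ satisfies
$$\liminf_{t\to\infty}R_t\ge c\sqrt s\,\log^{-5/2}(1/s)$$
for every initial law with $e_0>0$. Its selection rule is specific to the problem and depends only on the current parents and children.

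*Proof:* The population consists of an archive $x$ and a working individual $y$. They are mutated by independent copies of $\tilde z$. The new archive is a best feasible point among the parents and children.

If $f(x)=0$, the error stays zero and $y$ is kept. Otherwise let $j\ge b_0$ be the least index with $f(x)>\varepsilon_j$. Since $f\le\varepsilon_{b_0}$ everywhere, we have $j>b_0$ and
$$f(x)\le\varepsilon_{j-1}=2^{-n_j/4}.$$
Replace $y$ by its child exactly when the child is feasible and has a smaller value of $\varphi_j$.

From generation 1 on, $f(x)\le f(y)$, and hence $\varphi_j(y)\ge1$. Define
$$\Psi=1200n_j-\varphi_j(y)\in[600n_j,1200n_j),$$
with $\Psi=\infty$ if $f(x)=0$. Then $f(x)\le2^{-\Psi/4800}$.

The index $j$ never decreases. If it increases, then $\Psi$ increases, because $600n_{j+1}=1200n_j$. If it does not, then $\varphi_j(y)$ does not increase. So $\Psi$ never decreases. By (21), while it is finite it rises by at least 1 with conditional probability at least $p/2$. Therefore
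$$e_t\le\Big(1-\frac p2\big(1-2^{-1/4800}\big)\Big)^{t-1}.$$
The claim follows from (22). ∎

With uniform initialization, this instance meets all conditions of Theorem 1. For $a=1$ and $N=2$, the supremum of $\limsup R_t$ over all instances covered by Theorem 1 is therefore $s^{1/2+o(1)}$ as $s\to0$.

### C. A 2-D Function for the (1+1) EA

The previous selection rule uses the functions $\varphi_j$. In two dimensions they can be built into the fitness, with the two coordinates taking turns as the archive.

*Theorem 3:* For every $s\in(0,1/2]$, there are a continuous function $f$ on $[0,1]^2$ and a landscape-invariant generator such that

1. the problem has growth exponent 1;
2. $\dim X^*\le1+s$, so $X^*$ has Lebesgue measure zero;
3. the (1+1) EA satisfies $R_t\ge c\sqrt s\log^{-5/2}(1/s)$ for all $t\ge1$ and every initial law with $e_0>0$, where $c>0$ is absolute.

*Proof:* The generator adds $\tilde z$ to one coordinate, chosen uniformly at random.

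First we replace $\varphi_j$ by the Lipschitz, 1-periodic function
$$V_j(x)=\inf_{x'\in\mathbb R}\big\{\varphi_j(x')+(600n_j+1)|x-x'|/\varepsilon_j\big\}\in[0,600n_j].$$
A point $x'$ that attains this infimum to within $1/2$ has $|x-x'|\le\varepsilon_j$. Applying (21) at $x'$ gives

$$\Pr\big(V_j(x+z)\le V_j(x)-\tfrac12\big)\ge p\quad\text{if }\operatorname{dist}(x,K)>2\varepsilon_j.\tag{23}$$

Let $\psi(u)$ equal $1$ on $[0,2]$, $1/(3-u)$ on $(2,3)$, and $\infty$ on $[3,\infty)$. Define
$$G_j(x,y)=\psi\big(\operatorname{dist}(x,K)/\varepsilon_j\big)\,\varepsilon_j\,2^{V_{j+1}(y)/5000},$$
$$f(x,y)=\inf_{j\ge b_0}\min\{G_j(x,y),G_j(y,x)\}.$$
Each $G_j$ is continuous with values in $(0,\infty]$, and $G_{b_0}$ is finite everywhere.

Put $X^*=\{(x,y)\in[0,1]^2:x\in K\text{ or }y\in K\}$. By (22), $\dim X^*\le1+s$. If $x\in K$, then $G_j(x,y)\le2^{-0.26n_j}$, so $f=0$ on $X^*$. If $G_j(x,y)$ is finite, then
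$$\operatorname{dist}(x,K)<3\varepsilon_j\le3G_j(x,y).$$
Thus $f\ge\operatorname{dist}(\cdot,X^*)/3$. So $X^*$ is the optimal set, and the growth exponent is 1.

Near a point outside $X^*$, only finitely many of the functions in the infimum take finite values. There $f$ is continuous and the infimum is attained. At a point of $X^*$, $f$ is continuous because it is upper semicontinuous, nonnegative and zero at that point.

Now let $(x,y)\notin X^*$. By symmetry, assume that $f(x,y)=G_j(x,y)$. If $\operatorname{dist}(y,K)\le2\varepsilon_{j+1}$, then
$$G_{j+1}(y,x)\le\varepsilon_j^2\,2^{0.48n_j}<\varepsilon_j\le G_j(x,y),$$
which is a contradiction. So (23) applies to $V_{j+1}$ at $y$.

With probability at least $p/4$, mutation acts on $y$, produces a feasible child and lowers $V_{j+1}(y)$ by at least $1/2$. It then multiplies $f$ by at most $2^{-1/10000}$. As in [2, Theorem 2], elitism gives
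$$e_{t+1}\le\Big(1-\frac p4\big(1-2^{-1/10000}\big)\Big)e_t.$$
The third claim follows from (1) and (22). ∎

So for arbitrary mutation laws, an optimal set of measure zero does not force a zero limit, even under ordinary fitness-based selection.

## VI. CONCLUSIONS

This paper studied landscape-invariant EAs with arbitrary mutation laws, under polynomial growth of the error and initial individuals with densities. For bounded optimal sets, upper box dimension zero forces the ACR to tend to zero, and no positive bound on the dimension does so. With two individuals and growth exponent 1, the best limiting ACR in dimension at most $s$ is $\sqrt s$ up to logarithmic factors. A (1+1) EA can also keep a positive ACR, on a constructed problem whose optimal set has dimension at most $1+s$.

Two questions remain open. The bounds of Theorems 1 and 2 differ by a factor of order $\log^4(1/s)$. It is also not settled here whether, under the same assumptions, a (1+1) EA can keep a positive ACR when the dimension of the optimal set lies in $(0,1]$.
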